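\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theo}{Theorem}

\begin{document}

\title{A Short Proof of an Achievable Rate for an Optical Channel with Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the finite memory Gaussian noise model of an optical fiber, the noise variance grows with the cube of the local input power. Shenoy and Sharma gave a closed-form lower bound on the capacity of this model under an average power constraint. We prove their bound, for every fixed memory and every power, from a ratio of two volumes and one use of Chebyshev's inequality. The proof produces codes in which every codeword meets the power constraint. It needs no auxiliary channel, differential entropy, coding theorem or assumption of information stability.
\end{abstract}

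\section{Introduction}
The Kerr effect makes the disturbance in a fiber optic channel depend on the transmitted signal, and dispersion spreads this dependence over neighboring symbols. Agrell, Alvarado, Durisi and Karlsson \cite{agrell} captured both effects in their finite memory Gaussian noise model and computed lower bounds on its capacity. Shenoy and Sharma \cite{ss} then obtained a bound in closed form by comparing the model with a memoryless auxiliary channel.

Bounds of the form $\log(1+\mathrm{SNR})$ are known for many channels. Mitra and Stark \cite{mitra} bounded the capacity of a fiber by that of a Gaussian channel with the same covariances. M\'edard \cite{medard} derived a bound of this kind from the entropy of a linear estimation error. Lapidoth \cite{lapidoth} showed that Gaussian codebooks with nearest neighbor decoding attain the Gaussian rate in non-Gaussian noise independent of the input. Such decoders were applied to noise that depends on past input powers in \cite{koch}, and to nonlinear distortion, without and with memory, in \cite{zhang1,zhang2}. An older, geometric argument is due to Shannon \cite{shannon}. For white Gaussian noise, he chose codewords at random in a ball and bounded the error probability by a ratio of volumes. Its interpretation through a scaled channel output is explained by Forney \cite[Remark 9]{forney}, following Erez and Zamir \cite{ez}.

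In this paper, we show that Shannon's argument proves the theorem of \cite{ss} directly. The obstacle is that the noise depends on the codeword, whose coordinates are themselves dependent. One observation removes it. The uniform density on the ball in $\mathbb{C}^n$ is at most $e\sqrt{n}$ times an i.i.d.\ Gaussian density, while under the Gaussian density the only event that involves the channel law has probability $O(1/n)$. The tools are not ours: the codebook and the volume ratio are from \cite{shannon}, and the output scaling and the idea of dominating a density by a Gaussian one are used in \cite{ez}. Our contribution is that, combined in this way, they suffice for signal dependent noise with memory.

Section \ref{prem} fixes the notation and the model. The bound is stated in Section \ref{lb} and proved in Section \ref{proo}. Section \ref{comp} compares the proof with the earlier ones, and Section \ref{concl} contains closing remarks.

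\section{Preliminaries}\label{prem}
\subsection{Notations and Standard Facts}
Boldface letters denote vectors, of length $n$ unless a superscript gives another length, and $\|\cdot\|$ is the Euclidean norm. We write $\mathcal{CN}(0,v)$ for the circularly symmetric complex Gaussian law with variance $v$. The squared modulus of such a variable is exponential with mean $v$. A sum of $j$ independent exponential variables with mean $v$ has a gamma law, with third moment $j(j+1)(j+2)v^3$.

A ball of radius $r$ in $\mathbb{C}^n$ has volume $(\pi r^2)^n/n!$. We also use
\begin{equation}
n!\le e\sqrt{n}\,(n/e)^n ,
\label{stir}
\end{equation}
which is the trapezoid estimate $\ln n!-\frac12\ln n\le\int_1^n\ln t\,dt$ for the concave function $\ln t$.

\subsection{Channel Model}
Fix $\sigma_A^2>0$, $\eta>0$, $P>0$ and an integer $N\ge0$. For $1\le i\le n$, the channel of \cite{agrell}, in the form used in \cite{ss}, is
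\begin{equation}
Y_i=X_i+A_i+Z_i\sqrt{\eta S_i^3},
\label{chan}
\end{equation}
with the following conventions.
\begin{enumerate}
\item The variables $A_i\sim\mathcal{CN}(0,\sigma_A^2)$ and $Z_i\sim\mathcal{CN}(0,1)$ are all independent, and are independent of the input $\mathbf{X}\in\mathbb{C}^n$.
\item The local input power is
\begin{equation}
S_i=\frac{1}{2N+1}\sum_{k=i-N}^{i+N}|X_k|^2 .
\end{equation}
As in \cite{ss}, $X_k=0$ for $k\le0$. The inputs $X_{n+1},\dots,X_{n+N}$ are at the disposal of the transmitter, and we set them to $0$.
\item The input obeys the power constraint
\begin{equation}
\|\mathbf{X}\|^2\le nP\quad\text{a.s.}
\label{pcon}
\end{equation}
\end{enumerate}

A rate $R$ is \emph{achievable} if there are codes of length $n$ with $\lceil 2^{nR}\rceil$ codewords, each obeying (\ref{pcon}), whose average error probability tends to $0$ as $n\to\infty$. The capacity $C$ is the supremum of the achievable rates. In \cite{ss} the channel is assumed to be information stable, and $C$ is identified with the limit of
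\begin{equation}
C_n=\frac1n\sup I(\mathbf{X}^{n+N};\mathbf{Y}^n),
\label{cn}
\end{equation}
the supremum being over input laws that obey the power constraint. We make no such assumption, and bound both quantities.

\section{Lower Bound on Channel Capacity}\label{lb}
Following \cite{ss}, put
\begin{align}
\overline{S}(Q)&=\frac{(2N+2)(2N+3)}{(2N+1)^2}\,Q^3,\\
P_N^*&=\left(\frac{\sigma_A^2(2N+1)^2}{2\eta(2N+2)(2N+3)}\right)^{1/3}.
\end{align}
The following is Theorem 1 of \cite{ss}, stated for both meanings of capacity.

\begin{theo}\label{mainth}
Consider the channel (\ref{chan}) under the constraint (\ref{pcon}), with $\sigma_A^2,\eta,P>0$ and fixed memory $N\ge0$. Let $Q=\min\{P,P_N^*\}$ and
\begin{equation}
R_0=\log_2\left(1+\frac{Q}{\sigma_A^2+\eta\overline{S}(Q)}\right).
\end{equation}
Then $C\ge R_0$ and $\liminf_{n\to\infty}C_n\ge R_0$.
\end{theo}

\section{Proof of Theorem \ref{mainth}}\label{proo}
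Set
\[
D=\sigma_A^2+\eta\overline{S}(Q),\quad a=\frac{Q}{Q+D},\quad \Delta=\frac{QD}{Q+D},
\]
so that $2^{R_0}=Q/\Delta$. Given $0<R<R_0$, fix $d$ with $\Delta<d<2^{-R}Q$.

\smallskip
\emph{Step 1: A volume ratio.}
Draw $M=\lceil2^{nR}\rceil$ codewords independently and uniformly from the ball
\[
B=\{\mathbf{x}\in\mathbb{C}^n:\|\mathbf{x}\|^2\le nQ\}.
\]
They all obey (\ref{pcon}), since $Q\le P$. The decoder picks a codeword nearest to $a\mathbf{Y}$. Let $\mathbf{X}$ be the codeword sent, and let
\[
F=\{\|\mathbf{X}-a\mathbf{Y}\|^2>nd\}.
\]
Outside $F$, an error requires one of the other $M-1$ codewords to lie in the ball of radius $\sqrt{nd}$ about $a\mathbf{Y}$. These codewords are independent of $\mathbf{Y}$, and that ball has $(d/Q)^n$ times the volume of $B$. Hence the error probability, averaged over messages and codebooks, satisfies
\begin{equation}
\varepsilon_n\le\Pr(F)+(2^Rd/Q)^n .
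\label{union}
\end{equation}
The last term tends to $0$ by the choice of $d$.

\smallskip
\emph{Step 2: From the ball to independent inputs.}
By (\ref{stir}), the density of $\mathbf{X}$ at any $\mathbf{x}\in B$ is
\[
\frac{n!}{(\pi nQ)^n}\le e\sqrt{n}\,\frac{e^{-n}}{(\pi Q)^n}
\le e\sqrt{n}\,\frac{e^{-\|\mathbf{x}\|^2/Q}}{(\pi Q)^n}.
\]
Multiply by $\Pr(F\mid\mathbf{X}=\mathbf{x})$, which does not depend on the input law, and integrate. This gives
\begin{equation}
\Pr(F)\le e\sqrt{n}\,\Pr\nolimits_G(F),
\label{dom}
\end{equation}
where the subscript $G$ means that (\ref{chan}) is driven by i.i.d.\ $\mathcal{CN}(0,Q)$ inputs $X_1,\dots,X_n$.

\smallskip
\emph{Step 3: Chebyshev's inequality.}
We have $\|\mathbf{X}-a\mathbf{Y}\|^2=\sum_{i=1}^nT_i$, where
\[
T_i=\Bigl|(1-a)X_i-aA_i-aZ_i\sqrt{\eta S_i^3}\Bigr|^2 .
\]
Under $\Pr_G$, the variable $(2N+1)S_i$ is a sum of at most $2N+1$ independent exponentials with mean $Q$, so $\mathbb{E}_G[S_i^3]\le\overline{S}(Q)$. Given $\mathbf{X}$, the variables $A_i$ and $Z_i$ are independent with mean zero. The cross terms in $T_i$ therefore have mean zero, and
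\begin{equation}
\mathbb{E}_G[T_i]\le(1-a)^2Q+a^2D=\Delta .
\label{mean}
\end{equation}
Since $T_i^2\le27(|X_i|^4+|A_i|^4+\eta^2|Z_i|^4S_i^6)$, we have $\mathbb{E}_G[T_i^2]\le K$ for a finite $K$ that depends on neither $i$ nor $n$. If $|i-j|>2N$, then $T_i$ and $T_j$ involve disjoint sets of inputs and noises, so they are independent under $\Pr_G$. Thus $\sum_iT_i$ has mean at most $n\Delta$ and variance at most $(4N+1)Kn$, and
\begin{equation}
\Pr\nolimits_G(F)\le\frac{(4N+1)K}{(d-\Delta)^2\,n}.
\label{cheb}
\end{equation}

\smallskip
By (\ref{union}), (\ref{dom}) and (\ref{cheb}), $\varepsilon_n=O(n^{-1/2})$. For each $n$, some codebook has error probability at most $\varepsilon_n$, so $R$ is achievable. A uniformly chosen message encoded with this codebook is an admissible input in (\ref{cn}), and Fano's inequality \cite{cover} gives
\[
nC_n\ge(1-\varepsilon_n)\log_2M-1\ge(1-\varepsilon_n)nR-1 .
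\]
Letting $n\to\infty$ and then $R\uparrow R_0$ proves both claims. \hfill\qedsymbol

\subsection{Choice of the scaling and of the power}
The factor $a$ minimizes the quadratic in (\ref{mean}). The proof works for any $Q\in(0,P]$. The derivative of $Q/(\sigma_A^2+\eta\overline{S}(Q))$ has the sign of $\sigma_A^2-2\eta\overline{S}(Q)$, which changes from positive to negative at $P_N^*$, so $\min\{P,P_N^*\}$ is the best such $Q$. These facts explain the constants, but the proof does not rely on them.

\subsection{Other noise laws}
The laws of $A_i$ and $Z_i$ enter only through (\ref{mean}) and the constant $K$. Theorem \ref{mainth} therefore holds, with the same proof, for any two i.i.d.\ noise sequences that are independent of each other and of the input, and that have zero means, variances $\sigma_A^2$ and $1$, and finite fourth moments.

\section{Comparison with Earlier Proofs}\label{comp}
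We know of three other routes to the bound. Like ours, each needs the value of $\mathbb{E}_G[S_i^3]$, computed in \cite{ss}, and a second moment calculation such as (\ref{mean}). They differ in what else they need.
\begin{enumerate}
\item The proof in \cite{ss} invokes the auxiliary channel inequality and evaluates the conditional and output densities of the auxiliary channel. Its Gaussian input has power $P-\delta$ and satisfies (\ref{pcon}) only with high probability. The passage from mutual information to codes rests on the assumed information stability.

\item The method of \cite{medard} gives, for i.i.d.\ Gaussian inputs,
\[
I(\mathbf{X};\mathbf{Y})\ge h(\mathbf{X})-h(\mathbf{X}-a\mathbf{Y})\ge n\log_2(Q/\Delta),
\]
where $h$ is differential entropy and the second step is the maximum entropy theorem. We do not claim to shorten this inequality, but it is only part of a proof of Theorem \ref{mainth}. The input violates (\ref{pcon}) and must be modified. To obtain codes, one must then apply a coding theorem that covers the memory of the channel. The usual proof of that theorem already contains a random codebook, a union bound and a law of large numbers, which is all that Steps 1 and 3 contain.

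\item The method of \cite{zhang1,zhang2} analyzes a decoder directly. It uses an ergodic theorem for the transmitted codeword. For the competing codewords it computes the limit of a conditional moment generating function and optimizes the resulting exponent. Gaussian codewords that violate (\ref{pcon}) must still be removed.
\end{enumerate}
In Section \ref{proo}, the power constraint holds by construction, the competing codewords are handled by a volume ratio, and the memory is handled by counting nonzero covariances. The only added ingredient is the one-line density bound of Step 2.

\section{Conclusion}\label{concl}
The bound of Shenoy and Sharma follows from Shannon's geometric argument together with a density comparison and Chebyshev's inequality. For each fixed memory, every rate below the bound is attained by codewords drawn from a ball and decoded by their distance to the scaled output. The result holds for the operational capacity and for the mutual information formula, without assuming that the two agree.

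\end{document}
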